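# The Price of a Long Window: Optimal Distortion of Delay-Coordinate Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable versions of Takens' theorem bound the distortion of a delay-coordinate map whose measurement function is drawn from a fixed family. We ask how small the distortion can be when this function is designed freely, and anew for each number of delays $M$. Consider a bi-Lipschitz system on a compact subset of Euclidean space, with an invariant measure of entropy $K>0$ and information dimension $D$. We show that the distortion grows exponentially in $M$, at rate at least $K/D$, for any choice and any number of sensors. Every smaller rate remains a lower bound after a set of sufficiently small measure is discarded. In this sense the rate $K/D$ is optimal for all ergodic measures of positive entropy of $C^2$ surface diffeomorphisms. With nothing discarded, and assuming that some bi-Lipschitz delay embedding exists, we find the exact rate in two classes. For toral automorphisms with distinct eigenvalues, it is the largest Weil height of an eigenvalue. For nontrivial hyperbolic basic sets of surface maps and three-dimensional flows, it is half the harmonic mean of the largest expansion and contraction rates. Finally, the distortion can stay bounded only if the iterates of the system are uniformly Lipschitz, and can tend to one only if the system is an isometry.

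## 1 Introduction

### 1.1 Motivation and Contribution

A delay-coordinate map replaces the hidden state of a dynamical system by the last $M$ readings of a sensor. Takens' theorem [21, 16] says that this typically loses no topological information. For noisy data one also wants distances to be roughly preserved. Eftekhari, Yap, Wakin and Rozell [7] gave such a guarantee for a random measurement function from a fixed finite-dimensional space, under a condition on the stable rank of the attractor.

Their guarantee deteriorates exponentially in $M$ as soon as the dynamics contracts some direction, and they suggest that for chaotic systems the embedding itself is likely to be poor. This could be a defect of the sensors considered. A sensor adapted to the system and to the window length might undo the stretching. This leads to our question: *If the measurement function may be chosen freely for each $M$, how small can the distortion be?*

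We show that no sensor removes the exponential growth when the entropy is positive. Design does change the rate of growth, sometimes by a large factor, and we compute the best rate for several classes of systems. The results are stated in Section 3 and proved in the appendices.

### 1.2 Delay-Coordinate Maps and Their Distortion

Throughout, $\mathbb A\subset\mathbb R^N$ is a compact set with more than one point, and $\phi:\mathbb A\to\mathbb A$ is a bi-Lipschitz homeomorphism. The set may be a manifold or a strange attractor, and $\phi$ may be the time-$T$ map of a flow. A measurement function $h:\mathbb A\to\mathbb R$ defines the *delay-coordinate map*
$$
F_{h,M}(x)=\big(h(x),\,h(\phi^{-1}x),\,\dots,\,h(\phi^{-M+1}x)\big).
$$
The *distortion* $\operatorname{dis}(F|G)$ of a map $F$ on $G\subset\mathbb A$ is the least ratio $u/l$, with $0<l\le u$, such that
$$
l\,\|x-y\|\le\|F(x)-F(y)\|\le u\,\|x-y\|\qquad\forall x,y\in G .
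$$
It is infinite if no such constants exist. In the notation of [7], it equals $\sqrt{\epsilon_u/\epsilon_l}$. We study the *optimal distortion*
$$
\kappa_M=\inf_h\ \operatorname{dis}(F_{h,M}|\mathbb A).
$$

### 1.3 Simplified Main Result

For a system with positive topological entropy, our lower bound reads
$$
\kappa_M\ \ge\ \exp\Big(M\cdot\frac{\text{topological entropy}}{\text{upper box-counting dimension}}-o(M)\Big).
$$
For Arnold's cat map this is sharp, and in fact $\kappa_M$ is within constant factors of $\big(\frac{1+\sqrt5}{2}\big)^M$ for all large $M$.

The mechanism is simple. Two adjacent windows of a time series contain every window that lies between them. If the distortion is $\kappa$, then knowing the state to precision about $1/\kappa$ once every $M$ steps locates it coarsely at all times. These observations carry about $(\text{dimension})\cdot\log\kappa$ units of information each, and they must account for the entropy produced in $M$ steps.

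## 2 Background and Related Work

### 2.1 Takens' Embedding Theorem

We call the system *embeddable* if $F_{h_0,M_0}$ is bi-Lipschitz for some $h_0$ and $M_0$. The following form of Takens' theorem supplies examples.

**Theorem 2.1 (Takens [21]; see [12]).** *Let $\phi$ be a $C^2$ diffeomorphism of a compact $d$-manifold with finitely many periodic points of period at most $2d$. Suppose that $D\phi^k$ has distinct eigenvalues at each point of period $k\le 2d$. Then $F_{h,2d+1}$ is an embedding, hence bi-Lipschitz, for generic $C^2$ functions $h$.*

Our manifolds are boundaryless and smoothly embedded in $\mathbb R^N$. Their Euclidean and Riemannian distances are comparable, so passing between them changes distortions by a bounded factor.

### 2.2 Related Work

Stable embeddings were established for linear systems in [25] and for nonlinear ones in [24, 7]. Ng and Kutz [15] treat non-uniform sampling of linear systems. Śpiewak [19] proves pointwise bi-Lipschitz bounds at almost every point for prevalent measurement functions. The harm done by long windows is called *irrelevance* by Casdagli et al. [5]. Das and Giannakis [6] study the limit of many delays for a fixed measurement function, and Topel [22] proposes ranking measurement functions by an entropy-type quantity. To our knowledge, the growth of the infimum over all measurement functions has not been studied.

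Several ingredients come from elsewhere. Fathi [8] relates entropy, dimension and two-sided Lipschitz constants of expansive maps. Sun [20] bounds topological entropy by box dimension times the decay rate of the expansivity constants of $\phi^M$. The counting step in Theorem 3.1 is a measure-theoretic version of that idea, without expansiveness.

The description of symmetries of toral automorphisms by algebraic units is classical [1]. Balancing by a unit, together with a box principle, also appears in work on mixing rates [2]. We further use the periodicity argument of Fine and Wilf [9], and the principle that bounded complexity forces equicontinuity [3].

### 2.3 Entropy and Dimension

Let $\mu$ be a $\phi$-invariant Borel probability measure. We write $K_\mu$ for its Kolmogorov–Sinai entropy and $K_{\rm top}$ for the topological entropy [23]. Let $H_\mu(r)$ be the infimum of the Shannon entropies $H(\mathcal P)$ of finite Borel partitions with diameter at most $r$. The (upper) *information dimension* is
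$$
D_\mu=\limsup_{r\to0}\frac{H_\mu(r)}{\log(1/r)} .
$$
It is at most the upper box-counting dimension $\operatorname{boxdim}(\mathbb A)$.

**Theorem 2.2 (Young [26]).** *Let $\mu$ be an ergodic measure of a $C^2$ diffeomorphism of a compact surface, with $K_\mu>0$. Then its Lyapunov exponents satisfy $\lambda_+>0>-\lambda_-$, and $D_\mu=K_\mu(1/\lambda_++1/\lambda_-)$.*

A *basic set* is a compact, locally maximal, topologically transitive hyperbolic set with dense periodic orbits [10, 13]. It is *nontrivial* if it is not a single orbit.

## 3 Main Results

### 3.1 Distortion Exponents

Define
$$
\underline\chi=\liminf_{M\to\infty}\frac{\log\kappa_M}{M},\qquad \overline\chi=\limsup_{M\to\infty}\frac{\log\kappa_M}{M}.
$$
A few rarely visited states could make these numbers large, so we also allow part of the attractor to be discarded. Set
$$
\kappa_M(\mu,\eta)=\inf\big\{\operatorname{dis}(F_{h,M}|G)\ :\ h \text{ arbitrary},\ G\text{ Borel},\ \mu(G)\ge1-\eta\big\},
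$$
$$
\underline\chi_\mu=\lim_{\eta\to0}\liminf_{M\to\infty}\frac{\log\kappa_M(\mu,\eta)}{M},
$$
and define $\overline\chi_\mu$ with $\limsup$. We write $\chi$ or $\chi_\mu$ when the lower and upper values agree.

Several sensors correspond to a function $h$ with values in a Hilbert space, with the $\ell_2$ norm taken over the delays. All our lower bounds hold for such $h$, and all our upper bounds use scalar $h$.

### 3.2 The Entropy–Dimension Law

**Theorem 3.1 (Entropy bound).** *Let $\mu$ be an invariant probability measure with $K_\mu>0$, and let $\beta<K_\mu/D_\mu$. There are $c,\eta>0$ such that*
$$
\operatorname{dis}(F_{h,M}|G)\ge c\,e^{\beta M}
$$
*for every $M\ge1$, every Hilbert-space-valued $h$, and every Borel set $G$ with $\mu(G)\ge1-\eta$. Hence $\underline\chi\ge\underline\chi_\mu\ge K_\mu/D_\mu$. Moreover, $\underline\chi\ge K_{\rm top}/\operatorname{boxdim}(\mathbb A)$ whenever $K_{\rm top}>0$.*

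**Theorem 3.2 (Sharpness on surfaces).** *Let $\mathbb A$ be a compact invariant set of a $C^2$ diffeomorphism $\phi$ of a compact surface. Let $\mu$ be an ergodic measure on $\mathbb A$ with $K_\mu>0$ and Lyapunov exponents $\lambda_+>0>-\lambda_-$. Then*
$$
\chi_\mu=\frac{K_\mu}{D_\mu}=\frac{\lambda_+\lambda_-}{\lambda_++\lambda_-}.
$$

The proofs are in Appendices A and B. Theorem 3.2 needs neither uniform hyperbolicity nor embeddability.

### 3.3 Observations and Interpretation

**Remark 3.1 (Comparison with the stable Takens theorem).** For a system with positive entropy, the exponential loss in the guarantee of [7] cannot be removed. Neither a richer family of measurement functions nor additional sensors will do so.

**Remark 3.2 (What design gains).** Suppose $F_{h_0,M_0}$ is bi-Lipschitz with lower constant $l_0$, and keep $h_0$ fixed. Then
$$
\lim_{M\to\infty}\frac1M\log\operatorname{dis}(F_{h_0,M}|\mathbb A)=\lim_{n\to\infty}\frac1n\log\operatorname{Lip}(\phi^{-n}).\tag{1}
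$$
Indeed, the best lower constant of $F_{h_0,M}$ lies between $l_0$ and $C\sqrt M$, because $h_0$ is bounded. The best upper constant lies between $l_0\operatorname{Lip}(\phi^{-(M-M_0)})$ and $\sqrt M\operatorname{Lip}(h_0)\max_{0\le m<M}\operatorname{Lip}(\phi^{-m})$. So a fixed sensor pays for the fastest contraction in the system, while a designed sensor can pay less.

**Remark 3.3 (The designed sensors).** In Theorem 3.2 the optimal sensor has the form $h_0\circ\phi^k$, where $k$ is a suitable fraction of $M$. It balances forward against backward stretching. Like our other constructions, it depends on $M$ and requires knowledge of the dynamics.

### 3.4 Exact Exponents on the Whole Attractor

In higher dimensions a time shift need not be optimal. For $A\in GL_d(\mathbb Z)$, put
$$
\operatorname{ht}(A)=\max_p\ \frac1{\deg p}\sum_{p(z)=0}\log^+|z|,
$$
where $p$ runs over the irreducible rational factors of the characteristic polynomial. This is the largest absolute logarithmic Weil height of an eigenvalue. If the polynomial is irreducible, it equals $K_{\rm top}/d$.

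**Theorem 3.3 (Toral automorphisms).** *Let $A\in GL_d(\mathbb Z)$ have distinct eigenvalues, and let $\phi=A$ act on $\mathbb A=\mathbb T^d$. There is $c>0$ such that $\kappa_M\ge c\,e^{M\operatorname{ht}(A)}$ for all $M$. If the system is embeddable, then for some $C$ and all large $M$,*
$$
\kappa_M\le C\sqrt M\,e^{M\operatorname{ht}(A)},
$$
*so that $\chi=\operatorname{ht}(A)$. The factor $\sqrt M$ can be omitted if no eigenvalue has modulus one.*

By Theorem 2.1, the system is embeddable when no eigenvalue, and no ratio of two distinct eigenvalues, is a root of unity. The optimal sensor is a fixed one composed with a symmetry of the dynamics, which Dirichlet's unit theorem provides (Appendix C).

**Theorem 3.4 (Hyperbolic sets in low dimension).** *Let $\psi_t$ be a $C^2$ flow on a compact three-manifold, or the iterates of a $C^2$ diffeomorphism of a compact surface. Let $\phi=\psi_T$ with $T>0$, where $T=1$ in the second case. Let $\mathbb A$ be a nontrivial basic set. Let $\Lambda_+$ and $\Lambda_-$ be the suprema of the expansion and contraction exponents, per unit time, of its periodic orbits. Then*
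$$
\underline\chi\ge T\,\frac{\Lambda_+\Lambda_-}{\Lambda_++\Lambda_-}.
$$
*If the system is embeddable, then $\chi$ exists and equals the right-hand side.*

The proof is in Appendix D.

### 3.5 Bounded Distortion

**Theorem 3.5 (Rigidity).** *If $\kappa_*=\liminf_M\kappa_M$ is finite, then*
$$
\operatorname{Lip}(\phi^n)\le\kappa_*\qquad\forall n\in\mathbb Z .
$$
*In particular, $\kappa_*=1$ forces $\phi$ to preserve Euclidean distances on $\mathbb A$. Conversely, if the system is embeddable and $\sup_{n\in\mathbb Z}\operatorname{Lip}(\phi^n)<\infty$, then $\limsup_M\kappa_M<\infty$.*

The proof is in Appendix E. In the moment-curve example of [7], the computed isometry constants tighten as $M$ grows, and the flow is unitary. Theorem 3.5 shows that their ratio could not tend to one for any system other than an isometry, whatever sensors were used.

## 4 Examples

### 4.1 The Cat Map

For $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, the expanding eigenvalue is $g^2$, where $g=(1+\sqrt5)/2$. By (1), a fixed embedding sensor has distortion $g^{2M+o(M)}$. By Theorem 3.3, the optimal distortion is within constant factors of $g^M$.

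### 4.2 Salem Automorphisms

Let $A$ be the companion matrix of a Salem number $\theta$ of degree $d$. Its eigenvalues are $\theta$, $\theta^{-1}$, and $d-2$ numbers on the unit circle. None is a root of unity. Neither is a ratio of two distinct eigenvalues: a Galois conjugation would otherwise produce a second eigenvalue of modulus $\theta$. So the system is embeddable, and we obtain the following rates.

| Sensor | Growth rate of the distortion |
|---|---|
| Any fixed embedding sensor | $\log\theta$ |
| Time-shifted sensor (bound of Lemma B.2) | $\frac12\log\theta$ |
| Optimal sensor | $\frac1d\log\theta$ |

Only one direction expands, yet the optimal sensor shares the cost equally among all $d$ dimensions.

### 4.3 Geodesic Flows

For the geodesic flow of a closed surface of curvature $-1$, we have $\Lambda_+=\Lambda_-=1$. For all but countably many $T$, the map $\psi_T$ has no periodic points and is therefore embeddable. Then $\kappa_M=e^{MT/2+o(M)}$. Here $K_{\rm top}/\operatorname{boxdim}(\mathbb A)=T/3$, so the entropy bound is not always attained.

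## 5 Conclusions and Open Problems

Positive entropy forces the distortion of long delay windows to grow exponentially, however the system is measured. We have found the exact rate in the settings of Theorems 3.2–3.4. Several questions remain.

- Does the limit $\chi$ exist for every embeddable system? We have no formula for general hyperbolic sets in higher dimensions.
- What is $\chi_\mu$ for a three-dimensional flow with a physical measure, such as the Lorenz flow? Theorem 3.4 suggests that the flow direction should not count toward the dimension.
- Can the gain in Section 4.2 over a time shift occur robustly, or is it special to algebraic systems?

## Appendix A. Proof of Theorem 3.1

In the appendices, $c,C,C_1,\dots$ are positive constants independent of $M$ and of the function $h$ being optimized. We write $S=\phi^{-1}$ and $x_k=S^kx$. If $F=F_{h,M}$ has finite distortion $\kappa$ on $G$, we rescale $h$ so that
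$$
\|x-y\|\le\|F(x)-F(y)\|\le\kappa\|x-y\|\qquad\forall x,y\in G.\tag{2}
$$

**Lemma A.1 (Two windows).** *Assume (2), and let $0\le k\le n\le M$. If $x,y,x_k,y_k,x_n,y_n\in G$, then*
$$
\|x_k-y_k\|^2\le\kappa^2\big(\|x-y\|^2+\|x_n-y_n\|^2\big).
$$

*Proof.* The quantity $\|F(x_k)-F(y_k)\|^2$ is the sum of $\|h(x_j)-h(y_j)\|^2$ over $k\le j<k+M$. This range lies in $[0,M)\cup[n,n+M)$. So the sum is at most $\|F(x)-F(y)\|^2+\|F(x_n)-F(y_n)\|^2$. Now apply (2) three times. ∎

Write $K(S,\mathcal Q)$ for the entropy of $S$ with respect to $\mu$ and a partition $\mathcal Q$.

**Choice of constants.** Fix $0<K<K_\mu$ and $D>D_\mu$ with $K/D\ge\beta$. There are finite partitions of arbitrarily small diameter whose atoms have $\mu$-null boundaries, and their entropies converge to $K_\mu$ [23, Ch. 8]. Fix one, $\mathcal Q$, with $K(S,\mathcal Q)>K$. Choose $p\in(0,1/2)$ so small that
$$
\omega:=-p\log p-(1-p)\log(1-p)+p\log|\mathcal Q|\ \le\ K(S,\mathcal Q)-K .
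$$
Let $B_\varepsilon$ be the set of points at distance at most $\varepsilon$ from the complement of their own atom. As $\varepsilon\to0$, these sets decrease to a null set. Fix $\varepsilon\le1$ with $\mu(B_\varepsilon)\le p/4$, and put $\eta=p/4$.

**Predicting the intermediate times.** Assume (2) with $\mu(G)\ge1-\eta$. Let $\mathcal P$ be any finite partition of diameter at most $r=\varepsilon/(\sqrt2\kappa)$, and let $\mathcal R=\mathcal P\vee S^{-M}\mathcal P$. For $0\le k<M$, the set
$$
E_k=G\cap S^{-k}(G\setminus B_\varepsilon)\cap S^{-M}G
$$
has measure at least $1-p$.

If $x,y\in E_k$ share an atom of $\mathcal R$, Lemma A.1 gives $\|x_k-y_k\|\le\varepsilon$. Hence $x_k$ and $y_k$ share an atom of $\mathcal Q$. Thus $\mathcal R$ predicts $S^{-k}\mathcal Q$ with error probability at most $p$, and Fano's inequality gives $H(S^{-k}\mathcal Q\,|\,\mathcal R)\le\omega$.

**Counting.** Put $\mathcal Q^M=\bigvee_{k=0}^{M-1}S^{-k}\mathcal Q$. Since $K(S^M,\mathcal R)=K(S^M,\mathcal P)\le H(\mathcal P)$, we have
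$$
M\,K(S,\mathcal Q)=K(S^M,\mathcal Q^M)\le K(S^M,\mathcal R)+H(\mathcal Q^M|\mathcal R)\le H(\mathcal P)+M\omega .
$$
Taking the infimum over $\mathcal P$ gives $MK\le H_\mu(r)$. By the choice of $D$, we have $H_\mu(r)\le C+D\log(1/r)$ for all $r\le1$. Therefore $\kappa\ge c\,e^{MK/D}\ge c\,e^{\beta M}$.

The last assertion follows from $D_\mu\le\operatorname{boxdim}(\mathbb A)$ and the variational principle $K_{\rm top}=\sup_\mu K_\mu$. ∎

## Appendix B. Proof of Theorem 3.2

We first pass from derivatives to distances.

**Lemma B.1.** *Let $\phi$ be a $C^1$ diffeomorphism of a compact manifold $X$, let $\mathbb A$ be a compact invariant set, and let $a>0$. Consider the inequality*
$$
\|\phi^nx-\phi^ny\|\le C(x)\,e^{an}\|x-y\|\qquad\forall y\in X,\ n\ge0.\tag{3}
$$

(i) *If $a>\lim_n\frac1n\log\max_{\mathbb A}\|D\phi^n\|$, then (3) holds with $C(\cdot)$ bounded on $\mathbb A$.*

(ii) *If $a$ exceeds the top Lyapunov exponent of an ergodic measure $\mu$, then (3) holds with $C(\cdot)$ measurable and finite $\mu$-almost everywhere.*

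*Proof.* We may work on a connected $X$ or componentwise, with the Riemannian distance $d$. Let $L=\operatorname{Lip}(\phi)$. For small $r>0$, define
$$
f_n(x)=\sup\Big\{\log\frac{d(\phi^nx,\phi^ny)}{d(x,y)}\ :\ y\ne x,\ d(\phi^jx,\phi^jy)<r\ \text{ for }0\le j\le n\Big\}.
$$
These functions are bounded and lower semicontinuous, and $f_{n+m}\le f_n+f_m\circ\phi^n$. For fixed $n$, the mean value inequality gives $f_n\le\log\|D\phi^n\|+o(1)$ uniformly as $r\to0$.

We can therefore choose $n_0$, and then $r$, so that $\max_{\mathbb A}f_{n_0}<an_0$ in case (i), or $\int f_{n_0}\,d\mu<an_0$ in case (ii). Put $C_0(x)=\sup_{n\ge0}e^{f_n(x)-an}$. In case (i), subadditivity shows that $C_0$ is bounded on $\mathbb A$. In case (ii), Kingman's theorem shows that it is finite almost everywhere.

If the orbits of $x$ and $y$ remain less than $r$ apart up to time $n$, then (3) follows. Otherwise let $j\le n$ be the first time at which their distance is at least $r$. Then $r\le L\,C_0(x)e^{aj}d(x,y)$, also when $j=0$. Since $\|\phi^nx-\phi^ny\|\le\operatorname{diam}X$, we obtain (3) with $C(x)$ a fixed multiple of $C_0(x)$. ∎

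**Lemma B.2 (Time shift).** *Let $h_0$ be Lipschitz on $\mathbb A$, and let $F_{h_0,M_0}$ be bi-Lipschitz on $G$. Suppose that $a,b>0$ and that, for all $x,y\in G$ and $n\ge0$,*
$$
\|\phi^nx-\phi^ny\|\le Ce^{an}\|x-y\|,\qquad\|\phi^{-n}x-\phi^{-n}y\|\le Ce^{bn}\|x-y\| .
$$
*Put $k=\lfloor bM/(a+b)\rfloor$ and $h=h_0\circ\phi^k$. Then $\operatorname{dis}(F_{h,M}|G)\le C_1e^{Mab/(a+b)}$ for all large $M$.*

*Proof.* The entries of $F_{h,M}(x)$ are $h_0(\phi^jx)$ for $k-M<j\le k$. For large $M$ they include all entries of $F_{h_0,M_0}(x)$, which gives a lower constant independent of $M$. Summing two geometric series bounds the upper constant by a fixed multiple of $e^{ak}+e^{b(M-k-1)}\le2e^{Mab/(a+b)}$. ∎

**Proof of the theorem.** The lower bound follows from Theorems 3.1 and 2.2. For the upper bound, fix $\eta\in(0,1)$, $a>\lambda_+$ and $b>\lambda_-$.

An ergodic measure of positive entropy is aperiodic. Fix $n>4N/\eta$. By Rokhlin's lemma and inner regularity, there is a compact $B\subset\mathbb A$ such that $B,\phi B,\dots,\phi^{n-1}B$ are disjoint and have total measure greater than $1-\eta/4$.

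Write the coordinates of $z\in\mathbb R^N$ as $z[0],\dots,z[N-1]$, and let $R=1+2\max_{\mathbb A}\|z\|$. Define
$$
h_0(\phi^jz)=jR+z[j\bmod N],\qquad z\in B,\quad 0\le j<n .
$$
The levels $\phi^jB$ are disjoint and compact, so $h_0$ extends to a $C^2$ function on the surface.

Let $G_0=\bigcup_{j=N-1}^{n-1}\phi^jB$. Then $\mu(G_0)\ge1-\eta/2$. If $x=\phi^jz$ and $y=\phi^jz'$ lie in the same level of $G_0$, then
$$
\|F_{h_0,N}(x)-F_{h_0,N}(y)\|=\|z-z'\|\ge c\,\|x-y\|.
$$
If they lie in different levels, then $|h_0(x)-h_0(y)|\ge1$. So $F_{h_0,N}$ is bi-Lipschitz on $G_0$.

Apply Lemma B.1(ii) to $\phi$ with rate $a$ and to $\phi^{-1}$ with rate $b$. Both resulting functions $C(\cdot)$ are bounded on a set $G_1$ of measure at least $1-\eta/2$. Lemma B.2, applied on $G_0\cap G_1$, gives $\kappa_M(\mu,\eta)\le C_1e^{Mab/(a+b)}$ for large $M$. Finally let $a\downarrow\lambda_+$ and $b\downarrow\lambda_-$. ∎

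## Appendix C. Proof of Theorem 3.3

We use the flat metric, and write $|\xi|$ for the distance from $\xi\in\mathbb T^d$ to $0$. Put $B=A^{-1}$. For $v\in\mathbb R^d$, let $v_z$ be its component in the complex eigenline of $B$ with eigenvalue $z$. Then $\|v\|$ is comparable to $\max_z\|v_z\|$.

For each irreducible factor $p$ of the characteristic polynomial of $B$, set
$$
R_p=\prod_{p(z)=0}\max(1,|z|)^{M/\deg p}\ge1,\qquad R=\max_pR_p .
$$
The product of the roots of $p$ has modulus one. Hence $\operatorname{ht}(B)=\operatorname{ht}(A)$ and $R=e^{M\operatorname{ht}(A)}$.

**Lemma C.1 (Lifting).** *Let $\delta=1/(2+2\|B\|)$. Suppose that $|B^m\xi|<\delta$ for $0\le m\le n$, and let $w_m\in\mathbb R^d$ be the shortest representative of $B^m\xi$. Then $w_m=B^mw_0$ for $0\le m\le n$.*

*Proof.* The vector $Bw_m-w_{m+1}$ is integral and has norm less than $1$. ∎

**Lower bound.** Choose $p$ with $R_p=R$. The space $W=\ker p(B)\subset\mathbb R^d$ is rational, so $W\cap\mathbb Z^d$ is a lattice in $W$. By the definition of $R_p$, the symmetric convex body
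$$
\big\{w\in W:\ \|w_z\|\le C_1R^{-1}\max(1,|z|)^M\ \text{ for all roots $z$ of $p$}\big\}
$$
has volume $c\,C_1^{\deg p}$, independently of $M$. For a sufficiently large constant $C_1$, Minkowski's theorem shows that it contains some $\gamma\in\mathbb Z^d\setminus\{0\}$.

Write $\gamma=\gamma^++\gamma^-$, where $\gamma^+$ collects the components with $|z|>1$. Both parts are real. Put $v=B^{-M}\gamma^+$. Then
$$
\|v\|\le C_2/R,\qquad\|\gamma^-\|\le C_2/R,\qquad B^Mv\equiv-\gamma^-\pmod{\mathbb Z^d}.
$$
If $R\le2C_2$, the claim follows from $\kappa_M\ge1$. Otherwise $v$ and $-\gamma^-$ are the shortest representatives of their classes.

Suppose that $|B^kv|<\delta$ for all $0\le k\le M$. Then Lemma C.1 gives $\gamma^+=-\gamma^-$, contradicting $\gamma\ne0$. So $|B^kv|\ge\delta$ for some such $k$. Lemma A.1, with $x=v$, $y=0$ and $n=M$, now shows that every finite distortion $\kappa$ satisfies $\delta\le\sqrt2\,\kappa\,C_2/R$. Thus $\kappa_M\ge cR$.

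**Upper bound.** Since the eigenvalues are distinct, $\mathbb Z[B]$ is an order in the product of the number fields $\mathbb Q[t]/(p)$. Its unit group has finite index in that of the maximal order. By Dirichlet's unit theorem [14, Ch. I], the vectors $(\log|q(z)|)_z$, where $q\in\mathbb Z[t]$ and $q(B)$ is a unit, form a cocompact lattice in
$$
\Big\{(t_z)\ :\ t_{\bar z}=t_z,\quad\sum_{p(z)=0}t_z=0\ \text{ for each }p\Big\}.
$$
The vector with entries $t_z=\log R_p-M\log^+|z|$, for $p(z)=0$, belongs to this space. Choose a unit $U=q(B)$ whose logarithmic vector is within a fixed distance of it.

Then $U\in GL_d(\mathbb Z)$ commutes with $B$. Up to fixed factors, the eigenvalue of $UB^m$ on the eigenline of $z$ has modulus
$$
R_p|z|^m\quad\text{if }|z|\le1,\qquad\qquad R_p|z|^{m-M}\quad\text{if }|z|>1.\tag{4}
$$
Let $F_{h_0,M_0}$ be bi-Lipschitz with lower constant $l_0$. For $M\ge M_0$, take $h=h_0\circ U$ and $F=F_{h,M}$. By (4),
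$$
\operatorname{Lip}(F)^2\le C\sum_{m=0}^{M-1}\|UB^m\|^2\le C_3MR^2 .
$$
If no eigenvalue has modulus one, the sum is bounded by geometric series, and the factor $M$ disappears.

It remains to find a lower constant independent of $M$. Put $n=M-M_0$ and
$$
\Delta=\max_{0\le m\le n}|B^mU(x-y)|.
$$
The vector $F(x)$ contains each block $F_{h_0,M_0}(B^mUx)$ with $0\le m\le n$. Hence $\|F(x)-F(y)\|\ge l_0\Delta$.

If $\Delta\ge\delta$, then $\Delta\ge c\,|x-y|$, because the torus is bounded. If $\Delta<\delta$, apply Lemma C.1 to $\xi=U(x-y)$ and set $v=U^{-1}w_0$. This vector represents $x-y$, since $U^{-1}$ is integral. Using (4) at $m=0$ and $m=n$, together with $R_p\ge1$, we get
$$
\Delta\ge\max\big(\|Uv\|,\|B^nUv\|\big)\ge c\,\|v\|\ge c\,|x-y| .
$$
This proves the upper bound. ∎

## Appendix D. Proof of Theorem 3.4

For a flow, an orbit that leaves a periodic orbit may return to it with a different phase. So we cannot simply apply Lemma A.1. The next lemma removes this difficulty, in continuous or discrete time.

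**Lemma D.1 (Connecting orbits).** *Let $p,p'\in\mathbb A$ be periodic for $\psi_t$, with periods $\pi,\pi'>0$. Suppose that $q\in\mathbb A\setminus\{p\}$ and $a,b>0$ satisfy*
$$
\|\psi_tq-\psi_tp\|\le Ce^{at},\qquad\|\psi_tq-\psi_tp'\|\le Ce^{-bt}\qquad\text{for all }t.\tag{5}
$$
*Then $\kappa_M\ge c\,M^{-3/2}e^{MTab/(a+b)}$.*

*Proof.* Assume (2) on $\mathbb A$, and put $\tau=(M-1)T$. The first and last entries of $F$ show that
$$
\|h(x)-h(y)\|\le\kappa\min\big(\|x-y\|,\ \|\psi_\tau x-\psi_\tau y\|\big).
$$
Let $s(t)=h(\psi_tq)$, $f(t)=h(\psi_tp)$ and $g(t)=h(\psi_tp')$. By (5),
$$
\|s(t)-f(t)\|\le C\kappa e^{at},\qquad\|s(t)-g(t)\|\le C\kappa e^{-b(t+\tau)} .
$$
Set $t_0=\lfloor-b\tau/(a+b)\rfloor$ and $E=C_1\kappa e^{-\tau ab/(a+b)}$. For a suitable $C_1$,
$$
\|s(t)-f(t)\|\le E\quad(t\le t_0+\pi+\pi'),\qquad\|s(t)-g(t)\|\le E\quad(t\ge t_0).
$$
In particular, $\|f-g\|\le2E$ on $[t_0,t_0+\pi+\pi']$.

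Since $g$ has period $\pi'$, it follows that $\|f(t+\pi')-f(t)\|\le4E$ for $t\in[t_0,t_0+\pi]$. Since $f$ has period $\pi$, this inequality holds for every $t$. Stepping backward by multiples of $\pi'$ gives
$$
\|f(t)-g(t)\|\le2E+4E\,(t-t_0)/\pi'\qquad(t\ge t_0).
$$
Hence $\|s(t)-f(t)\|\le C_2ME$ throughout $[-\tau,0]$. We conclude that
$$
0<\|q-p\|\le\|F(q)-F(p)\|\le C_2M^{3/2}E,
$$
which is the claim. ∎

**Lower bound.** On a nontrivial basic set in these dimensions, the stable and unstable bundles are lines. Fix $0<a<\Lambda_+$ and $0<b<\Lambda_-$. Choose a periodic orbit $\gamma$ with expansion exponent greater than $a$, and a periodic orbit $\gamma'$ with contraction exponent greater than $b$.

Any two periodic orbits of a nontrivial basic set, equal or not, are joined by a nonperiodic orbit in that set [10, 13]. So there is a nonperiodic $q\in\mathbb A\cap W^u(\gamma)\cap W^s(\gamma')$. By the stable manifold theorem with asymptotic phase, some $p\in\gamma$ satisfies the first bound of (5) for $t\le0$, and some $p'\in\gamma'$ satisfies the second for $t\ge0$. For the remaining $t$, the bounds hold because $\mathbb A$ is bounded. Apply Lemma D.1, and let $a\uparrow\Lambda_+$ and $b\uparrow\Lambda_-$.

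**Upper bound.** For $t\ge0$ we have $\|D\psi_t\|\le C\|D\psi_t|_{E^u}\|$ on $\mathbb A$. As $E^u$ is a line bundle, $\log\|D\psi_t|_{E^u}\|$ is a Birkhoff sum or integral of a continuous function. Its maximal growth rate is the maximal average of that function over invariant measures [4].

Periodic measures are dense among the invariant measures of a basic set [17, 18], so this maximum is $\Lambda_+$. Reversing time gives $\Lambda_-$. Lemmas B.1(i) and B.2 therefore apply on $G=\mathbb A$, with any $a>T\Lambda_+$ and $b>T\Lambda_-$. Letting $a$ and $b$ decrease to these values completes the proof. ∎

## Appendix E. Proof of Theorem 3.5

Choose $M_i\to\infty$ and maps $F_i=F_{h_i,M_i}$ satisfying (2) on $\mathbb A$, with distortions tending to $\kappa_*$.

**Every pair is recurrent.** Passing to the limit in Lemma A.1 gives
$$
\|x_k-y_k\|^2\le\kappa_*^2\big(\|x-y\|^2+\|x_n-y_n\|^2\big)\qquad(0\le k\le n).
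$$
Cover $\mathbb A$ by $J$ sets of diameter at most $\varepsilon/(2\kappa_*)$. For any $n$, among any $J^2+1$ points there are two that share a set at time $0$ and share a set at time $n$. These satisfy $\max_{0\le k\le n}\|x_k-y_k\|<\varepsilon$. Since $J$ does not depend on $n$, the set $\mathbb A$ is totally bounded in the metric
$$
d_\infty(x,y)=\sup_{k\ge0}\|x_k-y_k\|.
$$

Fix $x,y$. The sequence $(\phi^jx,\phi^jy)_{j\ge0}$ has a subsequence that is Cauchy for $d_\infty$. So for each $\varepsilon>0$ there are $j<j'$, with $j'-j$ arbitrarily large, such that $d_\infty(\phi^jx,\phi^{j'}x)<\varepsilon$ and likewise for $y$. Taking $k=j$ and $k=j'$ in the supremum, we obtain integers $n_r\uparrow\infty$ with
$$
\phi^{\pm n_r}x\to x,\qquad\phi^{\pm n_r}y\to y.\tag{6}
$$

**The end of the window becomes negligible.** Put $b_i(x,y)=\|h_i(x_{M_i})-h_i(y_{M_i})\|$. This is the size of the last entry of $F_i(x_1)-F_i(y_1)$. Hence the pseudometrics $b_i$ satisfy $b_i(x,y)\le C\|x-y\|$, uniformly in $i$. Also,
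$$
\sum_{j=1}^{M_i}b_i(\phi^jx,\phi^jy)^2=\|F_i(x)-F_i(y)\|^2\le C_1 .
$$
Suppose that $b_i(x,y)\ge2\varepsilon>0$ for infinitely many $i$. By (6) and the uniform Lipschitz bound, there is $r_0$ such that $b_i(\phi^{n_r}x,\phi^{n_r}y)\ge\varepsilon$ for all those $i$ and all $r\ge r_0$. The sums above would then be unbounded. So $b_i(x,y)\to0$ for every pair.

**Conclusion.** For fixed $k\ge0$,
$$
\|x_k-y_k\|^2\le\|F_i(x_k)-F_i(y_k)\|^2\le\|F_i(x)-F_i(y)\|^2+\sum_{j=0}^{k-1}b_i(x_j,y_j)^2 .
$$
Letting $i\to\infty$ gives $\operatorname{Lip}(\phi^{-k})\le\kappa_*$. By (6), $\phi^kx=\lim_rx_{n_r-k}$ and likewise for $y$. So $\operatorname{Lip}(\phi^k)\le\kappa_*$ as well. If $\kappa_*=1$, neither $\phi$ nor $\phi^{-1}$ increases distances, so $\phi$ is an isometry.

For the converse, let $L=\sup_{n\in\mathbb Z}\operatorname{Lip}(\phi^n)$, and let $F_{h_0,M_0}$ be bi-Lipschitz with lower constant $l_0$. The upper constant of $F_{h_0,M}$ is at most $\sqrt M\,L\operatorname{Lip}(h_0)$. Splitting the window into disjoint blocks of length $M_0$ shows that its lower constant is at least $\sqrt{\lfloor M/M_0\rfloor}\;l_0/L$. The ratio is bounded for $M\ge M_0$. ∎
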